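# Measurement Complexity of Asynchronous Iterative Hard Thresholding under Worst-Case Delays with Application to Support Sharing

Claude

*Autonomous unpublished manuscript*

Several asynchronous methods for sparse recovery share support estimates, on the premise that shared values are too fragile. We quantify this premise. Suppose $P$ nodes run iterative hard thresholding (IHT) by overwriting equal blocks of a shared vector, and each entry they read may be up to $\tau\ge7$ iterations old. We show that, up to logarithmic factors, $\min\{N,k^2,kP\tau\}$ measurements are necessary and sufficient for convergence to every $k$-sparse signal in $\mathbb R^N$, from all initial data and under all schedules. The lower bound holds for every matrix and all positive step sizes. In contrast, a variant whose nodes examine random column blocks and share only indices needs $O(k\log(2N/k))$ measurements, whatever the delays. If its timing is independent of its random choices, it reaches relative accuracy $O(2^{-L})$, above the noise level, with linear speedup for $P\le N/(kL)$.

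## I. Introduction

Compressed sensing recovers a $k$-sparse signal in $\mathbb R^N$ from $O(k\log(2N/k))$ linear measurements [1]. Iterative hard thresholding (IHT) attains this count under the restricted isometry property (RIP) [2, 3]. For large problems one would like to divide its work among nodes that never wait for each other. Needell and Woolf [4] argued that overwrites and inconsistent reads make a shared iterate unsuitable for this, and proposed sharing a support estimate instead; see also [5]. Haddock, Needell, Zaeemzadeh and Rahnavard [6] proved that IHT keeps its guarantee when extra indices are retained, and left guarantees for the asynchronous methods to future work. Two questions underlie these papers. What is lost by sharing values, and does sharing supports provably avoid the loss?

We study the first question in the classical model of asynchronous iterations [7–9]. Chazan and Miranker [7] showed that a linear iteration with matrix $B$ converges under all schedules exactly when the entrywise absolute value $|B|$ has spectral radius below one. Their divergent schedule feeds dense vectors to the iteration, which thresholding prevents. Modern analyses give speedup guarantees under bounded delays for convex problems [10–12], with a matching hard instance for coordinate descent in [13]. Li et al. [14] analyze a lock-free hard thresholding method that periodically computes a full gradient. We know of no earlier lower bound on the number of measurements that asynchrony requires.

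In this paper we determine that number up to logarithmic factors. With $P$ nodes and delay $\tau\ge7$, convergence from all initial data under all schedules takes about
$$\min\{N,\ k^2,\ kP\tau\}$$
measurements (Theorems 1 and 2). So the measurement count grows linearly with the number of nodes until it reaches $k^2$ or $N$, and no design of the matrix or the step sizes prevents this.

A version without the factor $\tau$ survives much stronger restrictions on the schedule (Theorem 3). For RIP matrices, unit steps and $\tau\ge3\log k$, the method can diverge from zero initialization even though every node knows its own block exactly.

For the second question we give a support-sharing method that needs only a constant RIP bound of order $O(k)$ (Theorem 4). It tolerates unbounded delays and stopped nodes. Under timing independent of its random choices, it has linear speedup in the range stated above. It samples blocks of columns, whereas [4, 5] sample blocks of rows.

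Some ingredients are borrowed. Keeping opposite errors available in the history comes from [7], and our starting point is the trace inequality behind the Welch bound [15]. The voting rule resembles stagewise orthogonal matching pursuit [16]. Random assignment of work is standard in asynchronous computing [17], and sampling after reading is used in [18]. The main new step is Lemma 1, which finds a self-sustaining family of sparse error patterns in any Gram matrix of low rank.

## II. Notation

We observe $\boldsymbol y=A\boldsymbol x+\boldsymbol e$, where $A\in\mathbb R^{m\times N}$ has columns $\boldsymbol a_i$ and $\boldsymbol x$ is $k$-sparse, $k\le N$. We assume the columns are nonzero, since recovery is otherwise impossible. Logarithms are base two. We write $\|\cdot\|$ for the Euclidean norm and $\|\boldsymbol z\|_{(K)}$ for the Euclidean norm of the $K$ entries of largest magnitude. The vector $\boldsymbol z_T$ agrees with $\boldsymbol z$ on $T$ and vanishes elsewhere.

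The restricted isometry constant $\delta_K$ is the least $\delta$ with $|\|A\boldsymbol v\|^2-\|\boldsymbol v\|^2|\le\delta\|\boldsymbol v\|^2$ for all $K$-sparse $\boldsymbol v$. For such $\boldsymbol v$ we have [3, Ch. 6]
$$\|(I-A^TA)\boldsymbol v\|_{(K)}\le\delta_{2K}\|\boldsymbol v\|,\qquad \|A^T\boldsymbol e\|_{(K)}\le\sqrt{1+\delta_K}\,\|\boldsymbol e\|.\tag{1}$$
For $K\le N$, matrices with $\delta_K\le\delta$ and $m=O(\delta^{-2}K\log(2N/K))$ exist [3, Ch. 9].

Following [6], $H=H_{k,\tilde k}$ keeps the $k$ entries of largest magnitude and $\tilde k$ further entries chosen by any rule. We assume $0\le\tilde k\le k$, write $H_k=H_{k,0}$, break ties by index, and put $K=2k+\tilde k$. Every $k$-sparse $\boldsymbol w$ satisfies $H(\boldsymbol w)=\boldsymbol w$ and
$$\|H(\boldsymbol b)-\boldsymbol w\|\le2\|\boldsymbol b-\boldsymbol w\|_{(K)}.\tag{2}$$
Indeed, if $\Omega$ is the union of $\mathrm{supp}(\boldsymbol w)$ and the retained indices, then $|\Omega|\le K$ and $H(\boldsymbol b)$ is at least as close to $\boldsymbol b_\Omega$ as $\boldsymbol w$ is.

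In terms of its proxy vector $\boldsymbol b$, IHT with step sizes $\mu_i>0$ iterates
$$F(\boldsymbol b)=H(\boldsymbol b)+\mathrm{diag}(\mu)A^T(\boldsymbol y-AH(\boldsymbol b)).$$
With unit steps,
$$F(\boldsymbol b)-\boldsymbol x=(I-A^TA)(H(\boldsymbol b)-\boldsymbol x)+A^T\boldsymbol e.\tag{3}$$

*Value-sharing IHT* is the asynchronous iteration of $F$. Fix any partition of the coordinates into $P\le N$ blocks $I_1,\dots,I_P$ of size $\lfloor N/P\rfloor$ or $\lceil N/P\rceil$. The initial data are $\boldsymbol b^{(-\tau)},\dots,\boldsymbol b^{(0)}$. In iteration $n\ge0$, each active node $p$ reads its own vector $\hat{\boldsymbol b}$ with
$$\hat b_j\in\{b_j^{(n-\tau)},\dots,b_j^{(n)}\}\quad\text{for every }j.$$
It forms the *estimate* $\hat{\boldsymbol x}=H(\hat{\boldsymbol b})$ and writes $\boldsymbol b^{(n+1)}_{I_p}=F(\hat{\boldsymbol b})_{I_p}$. The blocks of inactive nodes are unchanged. A *schedule* specifies the active nodes and their reads, and must activate each node at least once in any $\tau+1$ consecutive iterations. A read is *consistent* if it equals a single $\boldsymbol b^{(t)}$ with $n-\tau\le t\le n$.

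## III. Main Results

We begin with a sufficient condition. Put $E^{(n)}_j=\max_{n-\tau\le t\le n}|b_j^{(t)}-x_j|$ and $R_n=\|\boldsymbol E^{(n)}\|_{(K)}$. Zero initial data give $R_0=\|\boldsymbol x\|$.

**Theorem 1.** *Let $q=\min\{P(2\tau+1),K\}$ and suppose $\delta_{2K}\le1/(4\sqrt q)$. With unit steps and under any schedule, every estimate formed in iteration $n$ satisfies*
$$\|\hat{\boldsymbol x}-\boldsymbol x\|\le2R_n\le4\cdot2^{-\lfloor n/(2\tau+1)\rfloor}R_0+5\|\boldsymbol e\|.$$
*If all reads are consistent and $\tilde k=0$, one may take $q=3\tau+1$.*

*Proof.* The first inequality is (2). Let $\nu=\sqrt{1+\delta_K}\|\boldsymbol e\|$ and $n\ge2\tau+1$. Each value entering $\boldsymbol E^{(n)}$ was written in one of the iterations $n-2\tau-1,\dots,n-1$. Fix $K$ coordinates, and for each choose a write attaining $E_j^{(n)}$. These writes use at most $q$ distinct estimates. In the consistent case this is because they read only $\boldsymbol b^{(n-3\tau-1)},\dots,\boldsymbol b^{(n-1)}$. Grouping the coordinates by estimate and using (1) and (3) gives
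$$R_n\le\sqrt q\,\delta_{2K}\max_{n-2\tau-1\le t<n}2R_t+\nu\le\tfrac12\max_{n-2\tau-1\le t<n}R_t+\nu.$$
For $1\le n\le2\tau$ the same argument gives $R_n\le R_0+\frac12\max_{0\le t<n}R_t+\nu$. Induction yields $R_n\le2\cdot2^{-\lfloor n/(2\tau+1)\rfloor}R_0+2\nu$, and $4\nu\le5\|\boldsymbol e\|$. ☐

The factor $\sqrt q$ costs a factor $q$ in measurements. To show that this cost is unavoidable, we need a set of coordinates whose errors can amplify one another through a few sparse reads. The next lemma supplies it.

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. Let $h\ge2$, and let $U$ be a disjoint union of at most $h/2$ sets of size $h$, called cells. Let $G$ be the Gram matrix of unit vectors in $\mathbb R^m$ indexed by $U$, where $m\le c_0|U|/\log^6(2h)$.*

*Then there are disjoint nonempty sets $V_1,V_2\subset U$, a bipartite graph between them with adjacency relation $\sim$, and weights $\pi_i\in[1/h,1]$ on $V=V_1\cup V_2$ satisfying (i) and (ii). Here a group is a nonempty intersection of a cell with $V_1$ or with $V_2$.*

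*(i) The neighborhood $\mathcal N(S)$ of each group $S$ has at most $24h$ vertices.*

*(ii) For $i\sim j$, let $t_{ij}$ be the number of neighbors of $j$ in the group of $i$, and let $\gamma_{ij}=|G_{ij}|/\sqrt{3t_{ij}}$. Then $\sum_{i:\,i\sim j}\pi_i\gamma_{ij}\ge8\pi_j$ for all $j\in V$.*

*If $\sum_{j\in C\setminus\{i\}}G_{ij}^2\le1$ for every cell $C$ and every $i\in C$, the graph can be chosen with no edge inside a cell.*

*Proof.* Put $M=|U|\le h^2/2$, $\Delta=M/(4m)$ and $\Lambda=\log^3(2h)$. Taking $c_0$ small makes $\Delta/\Lambda^2$ larger than any prescribed constant. In particular, $\Delta\ge2$.

*Step 1: a graph with bounded loads.* Call a pair $i\ne j$ eligible if $G_{ij}^2\ge1/(2m)$. Under the last hypothesis of the lemma, also require $i$ and $j$ to lie in different cells. Choose a maximal graph $\mathcal E$ of eligible pairs in which every load $\sum_{j:\{i,j\}\in\mathcal E}G_{ij}^2$ is at most $\Delta$.

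Let $Y$ be the set of vertices with load at most $\Delta-1$. By maximality, every eligible pair in $Y$ is an edge. The principal submatrix $G_Y$ is positive semidefinite with rank at most $m$, so
$$|Y|^2=(\mathrm{tr}\,G_Y)^2\le m\|G_Y\|_F^2\le m\Big(2|Y|+(\Delta-1)|Y|+\frac{|Y|^2}{2m}\Big).$$
The term $2|Y|$ covers the diagonal and the pairs excluded for sharing a cell. Hence $|Y|\le2m(\Delta+1)\le3M/4$. The other vertices have load at least $\Delta/2$, so the loads sum to at least $M\Delta/8$.

*Step 2: a single scale.* For a power of two $\varepsilon$, let $\mathcal E_\varepsilon$ consist of the edges with $\varepsilon\le|G_{ij}|<2\varepsilon$. If it is nonempty, then $1\ge\varepsilon^2>1/(8m)\ge1/h^2$. For an ordered edge $(i,j)$ of $\mathcal E_\varepsilon$, let $\kappa(i,j)\in[1,h]$ count the $\mathcal E_\varepsilon$-neighbors of $j$ in the cell of $i$.

Classify ordered edges by $\varepsilon$ and by the powers of two $\kappa,\kappa'$ with
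$$\kappa\le\kappa(i,j)<2\kappa,\qquad\kappa'\le\kappa(j,i)<2\kappa'.$$
There are at most $\Lambda$ classes. Fix one on which $\sum G_{ij}^2\ge M\Delta/(8\Lambda)$, and put $d=\Delta/\varepsilon^2$. All degrees in $\mathcal E_\varepsilon$ are at most $d$, and
$$\kappa,\kappa'\le\min\{h,d\},\qquad d<8m\Delta\le h^2.$$
The class contains at least $Md/(32\Lambda)$ ordered edges. A random bipartition shows that, for some partition $U=U_1\cup U_2$, the part $\mathcal F$ of the class in $U_1\times U_2$ has $|\mathcal F|\ge Md/(128\Lambda)$.

*Step 3: sampling.* We choose rates $r_1,r_2\in(0,1]$ and a number $\alpha\ge1$ with
$$r_1\kappa\le\alpha,\qquad r_2\kappa'\le\alpha,\qquad r_1r_2=\alpha/d.$$
If $\kappa\kappa'\ge d$, take $r_1=\kappa'/d$, $r_2=\kappa/d$ and $\alpha=\kappa\kappa'/d$. Otherwise take $\alpha=1$, and choose $r_1\in[1/h,1/\kappa]$ and $r_2\in[1/h,1/\kappa']$ with product $1/d$. This is possible because $\kappa\kappa'<d\le h^2$.

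Form $W_1\subset U_1$ and $W_2\subset U_2$ by keeping vertices independently at these rates, and let $\mathcal F^*=\mathcal F\cap(W_1\times W_2)$. Condition on $(i,j)\in\mathcal F^*$, let $C$ be the cell of $i$, and define
$$t=\#\{i'\in C:(i',j)\in\mathcal F^*\},\qquad X=\#\{j':(i',j')\in\mathcal F^*\text{ for some }i'\in C\}.$$
Then $\mathbb Et\le1+2\kappa r_1\le3\alpha$. We also have $\mathbb EX\le3h$. In the first case, at most $hd/\kappa$ vertices $j'$ occur in pairs $(i',j')\in\mathcal F$ with $i'\in C$, so
$$\mathbb EX\le1+r_2hd/\kappa=1+h.$$
In the second case, counting separately the pairs with $i'=i$ and with $i'\ne i$ gives
$$\mathbb EX\le1+r_2d+r_1r_2hd\le1+2h.$$
The same bounds hold for the quantities $t',X'$ obtained by exchanging the two sides.

Call $(i,j)\in\mathcal F^*$ good if $t,t'\le24\alpha$ and $X,X'\le24h$. By Markov's inequality this has conditional probability at least $1/2$. The number $Z$ of good pairs therefore has $\mathbb EZ\ge r_1r_2Md/(256\Lambda)$, while $\mathbb E\sqrt{|W_1||W_2|}\le\sqrt{r_1r_2}\,M$. Hence some outcome has $Z>0$ and
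$$\frac Z{\sqrt{|W_1||W_2|}}\ge\frac{\sqrt{r_1r_2}\,d}{256\Lambda}=\frac{\sqrt{\alpha d}}{256\Lambda}.$$

*Step 4: pruning.* In the graph of good pairs, repeatedly delete any vertex of $W_l$ with degree below $Z/(2|W_l|)$, for $l=1,2$. Fewer than $Z$ edges are lost, so a graph on nonempty sets $V_1,V_2$ remains. Every group meets a good pair, which proves (i).

Take $\pi$ proportional to $\sqrt{|W_2|}$ on $V_1$ and to $\sqrt{|W_1|}$ on $V_2$, with maximum one. Its minimum is at least $M^{-1/2}\ge1/h$. Each edge has $\gamma_{ij}\ge\varepsilon/\sqrt{72\alpha}$ in both directions. Thus, for every $j\in V$,
$$\sum_{i:\,i\sim j}\frac{\pi_i}{\pi_j}\gamma_{ij}\ge\frac Z{2\sqrt{|W_1||W_2|}}\cdot\frac\varepsilon{\sqrt{72\alpha}}\ge\frac{\sqrt\Delta}{512\sqrt{72}\,\Lambda}\ge8.\qquad ☐$$

Both lower bounds apply the lemma to the normalized columns of $A$, with $k\ge100$ and $h=\lfloor k/50\rfloor$. They share two preparations.

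First, for any integer $g\ge1$ we can choose the cells so that each block meets at most $g$ of them and
$$|U|\ge\min\{N/4,\ Pgh,\ h\lfloor h/2\rfloor\}.\tag{4}$$
If $\lfloor N/P\rfloor\ge h$, take from each block as many cells as fit, up to $g$. Otherwise, merge blocks greedily into at least $N/(4h)$ unions of size between $h$ and $2h-1$, and take one cell from each union. In either case, discard any cells beyond the first $\lfloor h/2\rfloor$.

Second, give the vertices of a group $S$ independent uniform signs $\sigma_i$. For $j\in\mathcal N(S)$ put
$$s_j=\mathrm{sign}\Big(\sum_{i\in S,\ i\sim j}\sigma_i\,\mathrm{sign}(G_{ij})\Big),$$
where $\mathrm{sign}(0)=0$. A sum $Y_t$ of $t$ independent uniform signs has $\mathbb EY_t^2=t$ and $\mathbb EY_t^4\le3t^2$, so Hölder's inequality gives $\mathbb E|Y_t|\ge\sqrt{t/3}$. By symmetry, each summand has correlation $\mathbb E|Y_t|/t$ with $\mathrm{sign}(Y_t)$. Consequently, for $i\in S$ and $j\in\mathcal N(S)$,
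$$\mathbb E[\sigma_iG_{ij}s_j]\ge\gamma_{ij}\ \text{ if }i\sim j,\qquad\mathbb E[\sigma_iG_{ij}s_j]=0\ \text{ otherwise.}\tag{5}$$

We can now prove the lower bound for arbitrary matrices and step sizes.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds. Let $\tau\ge7$, $\boldsymbol e=\boldsymbol0$ and*
$$m\le c\,\frac{\min\{N,k^2,kP\tau\}}{\log^6(2k)}.$$
*For every $A\in\mathbb R^{m\times N}$ with nonzero columns, all step sizes $\mu_i>0$, and every $\boldsymbol x$ with at most $k/2$ nonzero entries, there are initial data arbitrarily close to $\boldsymbol x$ and a schedule for which $\boldsymbol b^{(n)}$ is unbounded.*

*Proof.* For small $c$ the hypothesis forces $k\ge100$. Take $g=\lfloor(\tau+1)/8\rfloor$. By (4), Lemma 1 applies.

If $\boldsymbol w$ has at most $k/2$ nonzero entries, then $H$ fixes $\boldsymbol x+\boldsymbol w$. We measure the error in coordinate $i$ after multiplying it by $\|\boldsymbol a_i\|$. In these units, a read with such an error $\boldsymbol w$ produces the error
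$$w_i'=w_i-D_i(G\boldsymbol w)_i,\qquad D_i=\mu_i\|\boldsymbol a_i\|^2>0.\tag{6}$$

We build the schedule in epochs of $4g+1$ iterations, maintaining two properties:

- The first iterate of each epoch is $\boldsymbol x$.
- For each $j\in V$ there is $u_j\ge0$ such that both errors $u_j$ and $-u_j$ occur at coordinate $j$ among the other $4g$ iterates.

The initial data provide one such epoch, with all $u_j$ positive and arbitrarily small.

In the first iteration of the next epoch, all nodes read $\boldsymbol x$ and write $F(\boldsymbol x)=\boldsymbol x$. For each group $S$, define $\boldsymbol w^S$ by
$$w_i^S=\sigma_iu_i\ \ (i\in S),\qquad w_j^S=-s_ju_j\ \ (j\in\mathcal N(S)),$$
and zero elsewhere. It has at most $25h\le k/2$ nonzero entries, and each of its entries occurred as an error at that coordinate in the previous epoch.

A block meets at most $2g$ groups. For each of them, its node spends two iterations reading the vectors with errors $\boldsymbol w^S$ and $-\boldsymbol w^S$. It is otherwise idle. Zero errors are taken from the first iterate of the current epoch, so all delays are at most $8g-1\le\tau$. Since (6) is linear, both properties hold again with $u_i'=|(w^S)_i'|$ for $i\in S$.

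By (5) and the independence of the signs,
$$\mathbb Eu_i'\ge\mathbb E[\sigma_i(w^S)_i']\ge(1-D_i)u_i+D_i\sum_{j:\,j\sim i}\gamma_{ij}u_j.$$
Put $\Phi(\boldsymbol u)=\sum_{i\in V}\pi_iu_i/D_i$. Lemma 1(ii) gives
$$\mathbb E\Phi(\boldsymbol u')\ge\Phi(\boldsymbol u)+7\sum_{i\in V}\pi_iu_i\ge\big(1+7\min_iD_i\big)\Phi(\boldsymbol u).$$
In each epoch, fix signs that attain at least this expectation. Then $\Phi$ grows geometrically. ☐

The theorem also covers replacing $A^T$ by $A^TB$ for a positive definite preconditioner $B$, since we can apply it to $B^{1/2}A$. Combining it with Theorem 1 gives the measurement complexity.

**Corollary 1.** *Let $\tau\ge7$ and $Q=\min\{N,k^2,kP\tau\}$. Let $m^*$ be the least $m$ for which some matrix and positive step sizes give $\boldsymbol b^{(n)}\to\boldsymbol x$ for every $k$-sparse $\boldsymbol x$ with $\boldsymbol e=\boldsymbol0$, all initial data and all schedules. There are absolute constants $c,C>0$ such that*
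$$\frac{cQ}{\log^6(2k)}\le m^*\le CQ\log\frac{2N}k.$$

*Proof.* The lower bound is Theorem 2. For the upper bound, apply Theorem 1 with $A=I$ if $Q=N$ or $N\le2K$. Otherwise use a matrix with $\delta_{2K}\le1/(4\sqrt q)$ and $O(qk\log(2N/k))$ rows, noting that $q\le3\min\{P\tau,k\}$. ☐

This also measures the effect of inconsistent reads, a concern raised in [4]. Take $\tilde k=0$, $\tau=7$, $P\ge k$ and $N\ge k^2$. Consistent reads need only $O(k\log(2N/k))$ measurements, whereas inconsistent reads need $\Omega(k^2/\log^6(2k))$.

The schedule in Theorem 2 uses prepared initial data, gives nodes stale values of their own blocks, and passes through $\boldsymbol x$ repeatedly. For RIP matrices we now remove all three features, at the cost of the factor $\tau$. The new schedule is synchronous IHT interrupted by single iterations with stale reads.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds. Take unit steps, $\tilde k=0$, $\boldsymbol e=\boldsymbol0$ and zero initial data. Suppose $\delta_{4k}\le1/8$, $\tau\ge3\log k$ and*
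$$m\le c\,\frac{\min\{N,k^2,kP\}}{\log^6(2k)}.$$
*Then there are a standard basis vector $\boldsymbol x$ and a schedule, in which each node reads its own block without delay, such that every estimate formed in iteration $n$ satisfies*
$$\|\hat{\boldsymbol x}-\boldsymbol x\|\ge k^{-5}\,2^{n/(4\log k)}.$$

*Proof.* Again $k\ge100$. Use (4) with $g=1$. By (1), $\sum_{j\in C\setminus\{i\}}G_{ij}^2\le(1/8)^2/(7/8)^2<1$ in each cell $C$. Lemma 1 therefore gives a graph with no edge inside a cell. Let $\boldsymbol x$ be the basis vector at some $j_0\in V$.

An epoch starts from an iterate $\boldsymbol b$ for which, with $\boldsymbol v=(\boldsymbol b-\boldsymbol x)_V$ and $\Psi=\sum_{j\in V}\pi_j|v_j|$,
$$\|\boldsymbol b-\boldsymbol x\|_\infty\le k^2\Psi.\tag{7}$$
Initially $\Psi=\pi_{j_0}\ge1/k$, so (7) holds. The bounds on $\pi$ and $|V|$ give $k^{-2}\Psi\le\|\boldsymbol v\|_\infty\le k\Psi$. Put $\eta=k^{-3}\Psi$.

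Run synchronous iterations until the error is at most $\eta$ in every coordinate. By (1)–(3), each one reduces the $\|\cdot\|_{(2k)}$ norm of the error by a factor of at least four. This norm starts at no more than $\sqrt{2k}\,k^2\Psi$, so the phase takes between $1$ and $3\log k$ iterations. The values $x_j+v_j$ can therefore still be read.

The epoch ends with one more iteration. For each group $S$ and each $j\in\mathcal N(S)$, set $w_j=v_j$ if $s_jv_j<0$. Set all other entries to zero. For each cell $C$, let $\boldsymbol w^C$ be the sum of these vectors over its at most two groups, whose neighborhoods are disjoint. Then $\boldsymbol w^C$ has at most $48h\le k-1$ nonzero entries. They lie in other cells, and hence outside all blocks that meet $C$.

If $\|\boldsymbol w^C\|_\infty>\eta$, each node whose block meets $C$ reads the old values on $\mathrm{supp}(\boldsymbol w^C)$ and current values elsewhere. All remaining nodes are idle. By (2), the estimate of an active node is within $2\sqrt{2k}\,\eta$ of $\boldsymbol x+\boldsymbol w^C$. Each error it writes is therefore within $\sqrt k\,\eta$ of the corresponding entry of
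$$\boldsymbol f^C=(I-A^TA)\boldsymbol w^C.$$
If instead $\|\boldsymbol w^C\|_\infty\le\eta$, then $\|\boldsymbol f^C\|_\infty\le\sqrt k\,\eta$. In both cases the new error satisfies
$$|v_i'|\ge|f_i^C|-\sqrt k\,\eta\qquad(i\in C\cap V).$$

Reversing all signs gives $w_j(\sigma)-w_j(-\sigma)=-|v_j|s_j$, so $\mathbb E[\sigma_iw_j]=-\frac12|v_j|\,\mathbb E[\sigma_is_j]$. Entries arising from the other group of $C$ are independent of $\sigma_i$. Since $w_i^C=0$ and $\|\boldsymbol a_i\|\|\boldsymbol a_j\|\ge7/8$, (5) gives
$$\mathbb E|f_i^C|\ge\mathbb E[\sigma_if_i^C]\ge\frac7{16}\sum_{j:\,j\sim i}\gamma_{ij}|v_j|.$$
By Lemma 1(ii), some choice of signs has
$$\Psi'\ge\tfrac72\Psi-|V|\sqrt k\,\eta\ge2\Psi.$$
Every error in the new iterate is at most $k^{3/2}\Psi/8+\sqrt k\,\eta\le k^2\Psi'$, so (7) is restored. No node is idle twice in a row, so this is a valid schedule.

Number the epochs from zero. Every vector read in epoch $r$ has $\|\hat{\boldsymbol b}-\boldsymbol x\|_\infty>\eta\ge k^{-4}2^r$. Moreover,
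$$\|\hat{\boldsymbol b}-\boldsymbol x\|_\infty\le2\|\hat{\boldsymbol x}-\boldsymbol x\|.$$
This is clear at a retained coordinate. At a discarded coordinate $j$, both $|x_j|$ and $|\hat b_j|$ are at most $\|\hat{\boldsymbol x}-\boldsymbol x\|$, the latter because some retained coordinate differs from $j_0$. Epochs last at most $4\log k$ iterations, so $r\ge n/(4\log k)-1$ and the result follows. ☐

Under the hypotheses of Theorem 3, synchronous IHT converges geometrically, so the divergence is caused by the stale reads.

## IV. Support Sharing

We now let the nodes share only a set of indices. It starts empty and receives only insertions, called votes. Node $p$ has access to $A$ and $\boldsymbol y$. It keeps a private vector $\boldsymbol z$, initially zero, and a private set $T_p$, initially empty. It repeats the following step.

1. Add to $T_p$ the indices it sees in the shared set.
2. Update $\boldsymbol z\leftarrow H_k\big((\boldsymbol z+A^T(\boldsymbol y-A\boldsymbol z))_{T_p}\big)$ and put $\boldsymbol r=\boldsymbol y-A\boldsymbol z$.
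3. Draw one of the $P$ blocks uniformly at random. Vote for each $j$ in it with $|z_j+\boldsymbol a_j^T\boldsymbol r|>\|\boldsymbol r\|/(64\sqrt k)$, and add these indices to $T_p$.

We measure progress in rounds. Some steps are designated as *counted*, each before it draws its block. In the order of their draws, the counted steps form consecutive *rounds* of $4P$ steps. We require only that, after stage 1 of a counted step, $T_p$ contains the votes of the counted steps of all earlier rounds. Subject to this, timing and reads may depend arbitrarily on the past.

**Theorem 4.** *Suppose $\delta_{2^{13}k}\le1/32$, and let $L\ge1$ be an integer with $2^{-L}\|\boldsymbol x\|\ge24\|\boldsymbol e\|$. After $\rho\ge8L$ rounds, with probability at least $1-\exp(-\rho/8)$, some node satisfies*
$$\|\boldsymbol z-\boldsymbol x\|\le2^{1-L}\|\boldsymbol x\|$$
*and continues to do so. Each step casts $O(k/P)$ votes in expectation.*

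*Proof.* Put $\theta_\ell=2^{-\ell}\|\boldsymbol x\|$ and $\omega(T)=\|\boldsymbol x-\boldsymbol x_T\|$. Applying (2) with $\boldsymbol w=\boldsymbol x_{T_p}$, and then (1), shows that the updated vector $\boldsymbol z'$ satisfies
$$\|\boldsymbol z'-\boldsymbol x\|\le\omega(T_p)+\tfrac1{16}\|\boldsymbol z-\boldsymbol x\|+4\|\boldsymbol e\|.\tag{8}$$

Let $W$ be the set of indices, in all blocks, that pass the test in stage 3. It is determined before the draw. If $W$ contained a set $S$ of $2^{13}k$ indices outside $\mathrm{supp}(\boldsymbol z')$, then $\|(A^T\boldsymbol r)_S\|^2>2\|\boldsymbol r\|^2$, contradicting (1). Hence $|W|=O(k)$, which proves the last claim. On $\mathrm{supp}(\boldsymbol x)\setminus W$, the vector $\boldsymbol z'+A^T\boldsymbol r$ has norm at most $\|\boldsymbol r\|/64$. Using (1) and $\|\boldsymbol r\|\le2\|\boldsymbol z'-\boldsymbol x\|+\|\boldsymbol e\|$, we obtain
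$$\omega(W)\le\tfrac1{16}\|\boldsymbol z'-\boldsymbol x\|+3\|\boldsymbol e\|.\tag{9}$$

The *level* of a round is the largest $\ell\le L$ with $\omega(T)\le\theta_\ell$, where $T$ is the set of counted votes from earlier rounds. Levels never decrease. For the analysis, give node $p$ a counter $c_p$, initially zero. A counted step by $p$ is *lagging* if $c_p$ is below the level of its round, and it then increases $c_p$ by one. By (8) and $\|\boldsymbol e\|\le\theta_L/24$, every step, counted or not, preserves
$$\omega(T_p)\le\theta_{c_p},\qquad\|\boldsymbol z-\boldsymbol x\|\le2\theta_{c_p}.$$
It suffices to show that some counter reaches $L$. Note that there are at most $PL$ lagging steps in total.

Consider a round of level $\ell<L$. By (9), each of its nonlagging steps has $\omega(W)\le\theta_\ell/4$. Let $\phi_t$ be the value of $\omega^2$ after the votes of the first $t$ such steps are added to $T$. Set $\phi_t=0$ if the round has fewer than $t$ such steps. Each index of $W$ receives a vote with probability $1/P$, so, conditionally on the past at the start of the round,
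$$\mathbb E\phi_t\le\Big(1-\frac1P\Big)\mathbb E\phi_{t-1}+\frac{\theta_\ell^2}{16P}.$$
Thus $\mathbb E\phi_{3P}\le(\exp(-3)+\frac1{16})\theta_\ell^2\le\theta_\ell^2/8$, and $\phi_{3P}\le\theta_{\ell+1}^2$ with probability at least $1/2$. On that event, either the level increases or the round has at least $P$ lagging steps.

Call a round successful if one of these two things happens, or if some counter equals $L$ at its end. A round of level $L$ is always successful. So every round succeeds with conditional probability at least $1/2$. If no counter has reached $L$ after $\rho$ rounds, at most $2L\le\rho/4$ of them succeeded. By comparison with a binomial variable and Hoeffding's inequality, this has probability at most $\exp(-\rho/8)$. ☐

We apply the theorem in two ways. First, count only the steps of one fixed node. The requirement on rounds then holds automatically, so that node converges as it keeps running, under any delays. Random block selection alone does not give value sharing this protection. With unbounded delays, a scheduler can repeat each read in the proof of Theorem 2 until the intended block is drawn. The instability therefore remains for $m\le c\min\{N,k^2\}/\log^6(2k)$.

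Second, we obtain a speedup guarantee that does not depend on the slowest node.

**Corollary 2.** *Assume the hypotheses of Theorem 4. Suppose the starting and finishing times of the steps are independent of the draws, and each step sees the votes of all steps that finished before it started. With probability at least $1-\exp(-L)$, some node has error at most $2^{1-L}\|\boldsymbol x\|$ once $40PL$ steps have finished in total. The expected arithmetic cost up to that time is $O(mL(N+PkL))$, and the expected number of votes is $O(kL)$.*

*Proof.* Condition on the timing, and cut time after every $5P$ finished steps. At most $P$ of the steps finishing in an interval started before it, so we can count $4P$ steps lying inside each interval. This gives $8L$ rounds. At most $40PL+P$ steps have started, and they cast $O(kL)$ votes in expectation. Each step costs $O(m(N/P+k+|T_p|))$. ☐

For $P\le N/(kL)$ the total cost is $O(mNL)$, the same order as $L$ iterations of serial IHT with a dense matrix. The work may be divided among the nodes in any proportions, and all but one of them may stop.

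## V. Conclusions

For $\tau\ge7$, we have shown that the worst-case measurement complexity of value-sharing IHT is $\min\{N,k^2,kP\tau\}$ up to logarithmic factors. A support-sharing method avoids this cost, and has linear speedup under the conditions of Corollary 2 when $P\le N/(kL)$. Together these results give a rigorous basis for the design principle of [4–6].

The lower bounds concern adversarial schedules for the iteration of Section II. They do not cover random delays, time-stamped protocols, or updates that are averaged with the current contents of memory. Theorem 4 does not analyze the row-sampling algorithms of [4, 5] themselves. We leave these cases, and the logarithmic gap in Corollary 1, open.
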